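# Consistency of Associative Classification based on Confidence and Support Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when CBA [Liu et al., 1998], the standard associative classifier, is statistically consistent if its rules may use arbitrary intervals of $d$ real attributes. It is consistent for all regular distributions if and only if $d=2$ and the minimum support count is at most $(1+o(1))\log_2\log n$. For $d\ge3$ and small minimum support, we find exactly which ranges of label noise it tolerates.

## 1 Introduction

Let $D_n=\{(X_i,Y_i)\}_{i=1}^n$ be an i.i.d. sample in $[0,1]^d\times\{0,1\}$, and let $\eta(x)=\mathbb P(Y=1\mid X=x)$. CBA turns $D_n$ into a decision list. It mines all rules "if $X\in A$ then $Y=b$" that have enough support and confidence, sorts them by confidence and then by support, and prunes the list.

The manuscript [Anonymous] studies consistency when the rule bodies are shrinking unions of histogram cells with a common majority label. Its Remark 4.3 notes that the order of the rules plays no part in that analysis, although it matters greatly in practice. In CBA nothing forces a rule to be local. Rules of all sizes and of both classes overlap at each point, and the order alone decides between them. We show the following about this procedure, with pruning included.

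- It is consistent for all regular distributions exactly when $d=2$ and the minimum support count is at most $(1+o(1))\log_2\log n$ (Theorem 4.1).
- For $d\ge2$ and small minimum support, it is consistent for all regular distributions with $p_-\le\max(\eta,1-\eta)\le p_+$ exactly when $p_+^{d-1}\le p_-^{d-2}$ (Theorem 4.2).
- In particular, under uniform label noise it can fit every training label and still reach the Bayes risk, in every dimension $d\ge2$.

The mechanism is as follows. The small boxes around $x$ that hold $k$ sample points come in about $(\log n)^{d-1}$ nearly disjoint shapes. If a label has probability $p$ at $x$, the largest such box containing only that label therefore has about $(d-1)\log\log n/\log(1/p)$ points. So comparing supports compares the class probabilities at $x$. Boxes that reach far from $x$ have a long side, and come in only $(\log n)^{d-2}$ shapes. In the plane they lose. For $d\ge3$ they win if they cross a region with sufficiently less noise.

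Pruning is the main difficulty. It looks only at training points, and may delete the rule that should classify $x$.

## 2 The CBA procedure

A *box* is a product of $d$ subintervals of $[0,1]$. The candidate bodies form any finite collection of boxes, possibly data dependent, that includes the bounding box of every nonempty subset of the sample. Thus no coarse binning precedes the mining. The parameters are an integer $1\le m_n\le n/5$ and a number $\gamma_n\in[1/2,1]$.

Step 1. **Rule generation.** The *count* of the rule $A\Rightarrow b$ is $\#\{i:X_i\in A,\ Y_i=b\}$. Its *confidence* is its count divided by $\#\{i:X_i\in A\}$. Mine all rules with count at least $m_n$ and confidence at least $\gamma_n$. We omit the optional pessimistic-error filter of Liu et al.

Step 2. **Ordering.** Sort by decreasing confidence, then by decreasing count. Break the remaining ties in any measurable way.

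Step 3. **Pruning.** Scan the list. Keep a rule if it correctly classifies a training point that no previously kept rule covers. Give each prefix of the kept list a default class, the majority label of the points it leaves uncovered. Output the shortest prefix with the fewest training errors.

The classifier $g_n$ predicts the head of the first output rule covering $x$, or the default if there is none. The *unpruned* classifier uses the list of Step 2 with any default.

We call label 1 *positive* and label 0 *negative*. A box is *pure* if its sample points share one label, and a rule is pure if its confidence is 1. We use two properties of Step 3.

**(P1)** If the first rule of the sorted list that covers $X_i$ has head $Y_i$, then it is kept.

**(P2)** If the first kept rule covering $x$ has head $b$, then $g_n(x)$ is $b$ or the default. If that rule is pure, then $g_n(x)=b$.

Only the last claim needs an argument. Suppose the output stops before that rule and has default $1-b$. All earlier rules are pure, so the training errors are the uncovered points with label $b$. Extending the prefix through the rule removes at least one of these and adds no error. This contradicts the choice of prefix.

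## 3 Preliminaries for Analysis

Let $\mu$ be the law of $X$, $f$ its density and $\mu_n$ the empirical measure. Put $f_1=\eta f$ and $f_0=(1-\eta)f$, and let $\mu_b$ have density $f_b$. We write $|B|$ for volume, $x^{(j)}$ for coordinates, and
$$\ell=\log n .$$
"W.h.p." means with probability tending to one. The positive constants $c,C$ may change from line to line. The binary relative entropy is $D(q\|\theta)$, so $D(1\|\theta)=\log(1/\theta)$.

Let $L_n=\mathbb P(g_n(X)\ne Y\mid D_n)$, and let $L^*$ be the risk of the Bayes classifier $g^*$. *Consistency* means $\mathbb E L_n\to L^*$. Recall that
$$L_n-L^*=\int|2\eta-1|\,\mathbf 1[g_n\ne g^*]\,d\mu. \tag{1}$$

**Definition 3.1.** An interior point $x$ with $f(x)>0$ is a *Hölder point* if there are $C,\alpha>0$ such that $|f(y)-f(x)|+|\eta(y)-\eta(x)|\le C\|y-x\|^\alpha$ for $y$ near $x$. A distribution is *regular* if $f$ is bounded and $\mu$-almost every point is a Hölder point. For $1/2\le p_-\le p_+\le1$, let $\mathcal D_d(p_-,p_+)$ be the class of regular distributions with
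$$p_-\le\max(\eta,1-\eta)\le p_+. \tag{2}$$

Piecewise smooth distributions with bounded density are regular. The class $\mathcal D_d(1/2,1)$ consists of all regular distributions.

Call an interior point $x$ with $f(x)>0$ *typical* if, over nondegenerate boxes $B\ni x$, the ratio $\mu(B)/|B|$ is bounded and $\mu_b(B)/|B|\to f_b(x)$ for $b=0,1$ as $\operatorname{diam}B\to0$. Hölder points of regular distributions are typical. By the strong differentiation and maximal theorems of Jessen et al. [1935], $\mu$-almost every point is typical whenever $\int f(\log^+f)^{d-1}<\infty$.

**Lemma 3.2.** *Let $d\ge2$, and assume (2) with $p_+^{d-1}\le p_-^{d-2}$. Let $x$ be typical with $p=\eta(x)>1/2$. There are $\kappa<\infty$ and $\theta\in(0,1)$ with $\theta^{d-1}<p^{d-2}$ such that every box $B\ni x$ satisfies*
$$\kappa^{-1}|B|\le\mu(B)\le\kappa|B| \tag{3}$$
*and $\mu_0(B)\le\theta\mu(B)$. If $p<1$, it also satisfies $\mu_1(B)\le\theta\mu(B)$. At a Hölder point of a regular distribution, the same holds for all boxes meeting some neighbourhood of $x$.*

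*Proof.* Let $\varphi$ be one of the nonnegative functions $f$ and $p_+f-f_b$, and suppose $\varphi(x)>0$. For some $r\in(0,1)$, its average is at least $\varphi(x)/2$ on every box that contains $x$ and has sides at most $r$. Any box $B\ni x$ contains $x+r(B-x)$, so $\int_B\varphi\ge c|B|$. At a Hölder point, the same argument works uniformly for nearby base points.

Taking $\varphi=f$ gives (3). Taking $\varphi=p_+f-f_b$ gives $\mu_b(B)\le\theta\mu(B)$ with $\theta<p_+$, and then $\theta^{d-1}<p_-^{d-2}\le p^{d-2}$. This $\varphi$ vanishes at $x$ only if $b=1$ and $p=p_+$. In that case $\theta=p$ works when $p<1$. Take the larger of the values of $\theta$ obtained. □

## 4 Model: Axis-parallel boxes

Both theorems hold for every choice of $\gamma_n$, of candidate collection and of tie-breaking.

**Theorem 4.1.** *CBA is consistent for every regular distribution on $[0,1]^d$ if and only if*

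*(a) $d=2$, and*

*(b) $\displaystyle\limsup_{n\to\infty}\frac{m_n}{\log_2\log n}\le1$.*

**Theorem 4.2.** *Let $d\ge2$ and $\limsup m_n/\log_2\log n\le d-1$. Then CBA is consistent for every distribution in $\mathcal D_d(p_-,p_+)$ if and only if*
$$p_+^{\,d-1}\le p_-^{\,d-2}. \tag{4}$$

*Both theorems also hold for the unpruned classifier. For that classifier, the "if" parts remain true for every measurable $\eta$, with regularity replaced by $\int f(\log^+f)^{d-1}<\infty$.*

*Proof of both theorems.* The proof has five parts and uses the master theorems of Section 5. Condition (4) always holds for $d=2$, so sufficiency in Theorem 4.1 follows from Theorem 4.2. In Parts 1 and 2 we treat $\{\eta>1/2\}$; the set $\{\eta<1/2\}$ is symmetric.

**Part 1: Sufficiency without pruning.**

Let $x$ be typical with $p=\eta(x)>1/2$, and take $\theta$ from Lemma 3.2. Since $\theta^{d-1}<p^{d-2}$, we can choose a finite $K$ with
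$$\max\Big\{\frac{d-1}{\log2},\ \frac{d-2}{\log(1/\theta)}\Big\}<K<\frac{d-1}{\log(1/p)}.$$
The right side is infinite if $p=1$. Put $k=\lceil K\log\ell\rceil$. Then $k\ge m_n$ for large $n$.

Fix $r>0$ so that $\mu_0(B)\le\mu(B)/2$ for boxes $B\ni x$ with all sides below $r$. Apply Theorem 5.2 separately to these boxes and to the others. The probability that $x$ lies in a pure negative box with at least $k$ points is at most
$$\ell^{d-1}2^{-(1-o(1))k}+\ell^{d-2}\log(2/r)\,\theta^{(1-o(1))k}\to0. \tag{5}$$

By Theorem 5.3, w.h.p. a pure positive rule with count at least $k$ covers $x$. Every earlier rule is pure with count at least $k$. So by (5) the first rule covering $x$ is positive w.h.p. Consistency follows from (1) and dominated convergence.

**Part 2: Sufficiency with pruning.**

By (5) and (P2), it suffices to cover the test point by a *kept* pure positive rule with count at least $k$.

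Let $x$ be a Hölder point with $1/2<p<1$. By Theorem 5.5, w.h.p. there is a positive training point whose first rule is pure, has count at least $k$, and covers $x$. This rule is kept, by (P1).

It remains to treat $E=\{\eta=1\}$. At almost every point of $E$, Theorem 5.3 applies with every $K$. Apply it at each $X_i$ to the other $n-1$ points. By dominated convergence and a diagonal choice, there is a sequence $k_n\le n$ with $k_n/\log\ell\to\infty$ such that all but $o_P(n)$ of the training points in $E$ lie in a pure positive box with at least $k_n$ points. Their first rules are pure positive with count at least $k_n$, and they are kept.

Let $U$ be the union of those of their bodies that have volume at least $\rho k_n/n$, with $\rho$ from Theorem 5.4(i). That statement gives $\mu_n(U\cap E)=\mu(E)-o_P(1)$. Theorem 5.4(iii) then gives $\mu(E\setminus U)=o_P(1)$, as required.

**Part 3: A criterion for failure.**

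Let $1/2<p<p'\le1$ and $0<a<1/8$. Let $X$ be uniform, and let $\eta$ depend only on the first coordinate:

| $x^{(1)}$ | $[0,a)$ | $[a,1/2]$ | $(1/2,1-a]$ | $(1-a,1]$ |
|---|---|---|---|---|
| $\eta(x)$ | $p$ | $1-p'$ | $p'$ | $1-p$ |

This distribution is regular. It is invariant under reflecting the first coordinate and exchanging the labels. Let $G$ and $G'$ be the first and last slabs.

The average of $\eta$ over any interval $[a,u]$ is at most $1/2$. Hence every box meeting $G$ has $\mu_1(B)\le p\mu(B)$. Also,
$$\mathbb P(Y=0\mid X^{(1)}\le1/2)\ge p'-2a. \tag{6}$$

Let $q\in(p,1]$ and $k_n\to\infty$. If $d\ge2$, assume
$$\liminf\, k_nD(q\|p)/\log\ell>d-1. \tag{7}$$
Assume also that either $k_n=m_n$, or $q=1$ and $k_n\ge m_n$. Call a mined rule *strong* if it has confidence at least $q$ and count at least $k_n$. In both cases the strong rules precede all the others.

By Theorem 5.2, the strong positive rules cover a subset of $G$ of volume $o_P(1)$. Applying that theorem at $X_i$ to the other points shows that they cover only $o_P(n)$ negative training points in $G$.

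We claim that the following condition implies inconsistency:

**(F)** All but $o_P(n)$ of the negative training points in $G$ are covered by a strong negative rule.

Consider the negative training points with first coordinate at most $a/2$. They form a fraction $a(1-p)/2+o_P(1)$ of the sample. Under (F), all but $o_P(n)$ of them have a first rule that is strong and negative, and hence kept. By Theorem 5.4(i), after discarding $o_P(n)$ more points, the bodies of these rules have volume at least $\rho k_n/n$.

Intersecting such a body with $G$ retains at least a fraction $a/2$ of its volume. Apply Theorem 5.4(ii) to the union $U\subseteq G$ of these intersections. It gives $|U|\ge\beta$ w.h.p., for a constant $\beta>0$.

On $U$, outside a set of volume $o_P(1)$, the first kept rule is negative. So the prediction there is 0 or the default. Symmetrically, on a subset of $G'$ of volume at least $\beta-o_P(1)$, the prediction is 1 or the default. Whatever the default is, one of these two sets is misclassified. By (1),
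$$L_n-L^*\ge(2p-1)\beta-o_P(1).$$
The same argument applies without pruning.

**Part 4: Two sources of failure.**

*(A) Large support.* Suppose that $k_n=m_n\to\infty$, that (7) holds if $d\ge2$, and that $p<q<p'-2a$. Pass to a subsequence on which either $\gamma_n\le q$ or $\gamma_n>q$ throughout.

If $\gamma_n\le q$, take the bounding box of the sample points with $X_i^{(1)}\le1/2$. By (6), w.h.p. its negative rule has confidence above $q$ and count above $n/5$. So (F) holds.

If $\gamma_n>q$, every mined rule is strong. Up to volume $o_P(1)$, positive rules then miss $G$ and negative rules miss $G'$. The last step of Part 3 applies directly.

*(B) Small support.* Suppose that $d\ge3$, $q=1$ and $k_n=\lceil K\log\ell\rceil\ge m_n$, where
$$\frac{d-1}{\log(1/p)}<K<\frac{d-2}{\log(1/(p'-2a))}. \tag{8}$$
The left inequality gives (7).

Fix a negative $X_i\in G$. Take the other sample points with first coordinate at most $1/2$, and delete that coordinate. Given their number, which is $n/2+o_P(n)$, they form a uniform sample in $[0,1]^{d-1}$. By (6), label 0 has a constant probability of at least $p'-2a$ in this sample.

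Apply Theorem 5.3 in dimension $d-1$, with a constant slightly larger than $K$. W.h.p. it gives a box $Q$ such that $[0,1/2]\times Q$ contains $X_i$ and at least $k_n$ sample points, all negative. Their bounding box is the body of a strong rule. So (F) holds, by Markov's inequality.

**Part 5: Necessity.**

Suppose (4) fails, so that $d\ge3$ and $p_-<p_+$. Put $p'=p_+$. Choose $p$ slightly above $p_-$ and $a$ small, so that $(p'-2a)^{d-1}>p^{d-2}$. Then some $K$ satisfies (8). Since $K>(d-1)/\log2$, we have $m_n\le K\log\ell$ for large $n$. So (B) applies, and this proves Theorem 4.2.

For Theorem 4.1, suppose (a) or (b) fails. Along a subsequence, one of the following cases holds. We take $p'=1$ throughout.

- *$d\ge3$.* Take $p=2/3$ and $K$ with $KD(3/4\|2/3)>d-1$. Take $a<1/8$ so small that (8) holds. Along a further subsequence, either $m_n\le K\log\ell$ and (B) applies, or $m_n>K\log\ell$ and (A) applies with $q=3/4$.
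- *$d=2$ and $m_n\ge K\log\ell$ with $K\log2>1$.* Choose $p$ near $1/2$ and $q<1$ near 1 with $KD(q\|p)>1$. Then (A) applies for small $a$.
- *$d=1$ and $m_n\to\infty$.* Here (A) applies with $p=2/3$ and $q=3/4$.
- *$d=1$ and $m_n=m$ is constant.* Take $X$ uniform and $\eta\equiv2/3$. With probability tending to $3^{-2m}$, the $m$ nearest sample points on each side of $x$ are negative. Then no pure positive rule covers $x$. The first rule of a neighbour of $x$ is pure and covers its whole run of negative labels, so it covers $x$. By (P1) and (P2), $g_n(x)=0\ne g^*(x)$. □

**Remark 4.3.** If $m_n=1$, the first rule of every training point is pure. By (P1) and (P2), CBA then has zero training error. It is nevertheless consistent for all regular distributions in the plane. It is also consistent in every dimension $d\ge2$ for regular distributions with uniform label noise, since $p_-=p_+$ implies (4).

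**Remark 4.4.** A minimum support of 1%, or a count $m_n=\lceil n^\alpha\rceil$ with $0<\alpha<1$, makes CBA inconsistent in every dimension, even for uniform $X$. No parameter choice gives universal consistency, because the one-dimensional counterexamples can be placed on the diagonal of the cube.

## 5 Master Theorems

Almost surely, the sample points have distinct coordinates, which also differ from those of any fixed point $z$. For a set $S$ of sample points, let $[z,S]$ be the closed bounding box of $S\cup\{z\}$. A nonempty $S$ is a *$z$-pattern* if $[z,S]$ contains no other sample point.

The sample points of any box containing $z$ form a $z$-pattern, if there are any. Moving the faces of the box towards $z$, one face at a time, removes these points one at a time.

Throughout this section, $R=\ell^{4d}$.

**Lemma 5.1.** *Let $W_1,\dots,W_I$ be fixed sets with union $W$. The joint law of the labelled sample points in $W_1,\dots,W_I$ is within total variation distance*
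$$n\mu(W)^2+2\sum_{i<i'}n\mu(W_i\cap W_{i'})$$
*of the law of independent Poisson processes with the same mean measures.*

*Proof.* By Le Cam [1960], replacing the binomial number of points in $W$ by a Poisson number costs at most $n\mu(W)^2$. Then, for each $i$, replace the points in $W_i\cap\bigcup_{i'<i}W_{i'}$ by an independent copy. This changes nothing unless the original or the copy has a point there. □

**Theorem 5.2.** *Suppose (3) holds for all boxes containing $z$. Let $0<\theta<q\le1$ and $k_n\to\infty$. Consider $z$-patterns $S$ that have at least $k_n$ points, have a fraction at least $q$ of label $b$, and satisfy $\mu_b([z,S])\le\theta\mu([z,S])$. The probability that one exists is at most*
$$\ell^{d-1}\exp\{-(D(q\|\theta)-o(1))k_n\}.$$
*If $d\ge2$ and $[z,S]$ must also have a side of length at least $r\in(0,1]$, then $\ell^{d-1}$ can be replaced by $\ell^{d-2}\log(2/r)$. For given $\kappa$, the bounds are uniform in $z$ and $r$.*

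*Proof.* We bound the expected number of such patterns of size $k$. The box $B=[z,S]$ equals $[z,T]$ for some $T\subseteq S$ with $1\le|T|\le2d$. Say that $B$ has *shape* $(i_1,\dots,i_d)$ if its $j$th side has length in $(2^{-i_j-1},2^{-i_j}]$. Put $s=\sum_ji_j$ and $v=n2^{-s}$.

For a given shape, $T$ lies in a fixed box around $z$ of probability at most $Cv/n$. So the expected number of choices of $T$ is at most $C(v+v^{2d})$.

Given $T$, the number $\xi$ of other points in $B$ is binomial with mean at least $cv$. Hence
$$\mathbb P(\xi\le k)\le e\,\mathbb Ee^{-\xi/k}\le Ce^{-cv/k}.$$
Given $\xi$, each of these points has label $b$ independently with probability $\mu_b(B)/\mu(B)\le\theta$.

At most $(s+1)^{d-1}$ shapes have sum $s$. The expected number of patterns is therefore at most $\mathbb P(\mathrm{Bin}(k,\theta)\ge qk-2d)$ times
$$C\sum_{s\ge0}(s+1)^{d-1}(v+v^{2d})e^{-cv/k}\le C\ell^{d-1}k^{2d}.$$
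Apply Chernoff's bound and sum over $k\ge k_n$. If some side is at least $r$, only $C\log(2/r)(s+1)^{d-2}$ shapes have sum $s$, which gives the second bound. □

**Theorem 5.3.** *Let $d\ge2$, let $x$ be typical, and let $p=\mathbb P(Y=b\mid X=x)>0$. Suppose $K>0$ and $K\log(1/p)<d-1$. Then w.h.p. $x$ lies in the bounding box of $k=\lceil K\log\ell\rceil$ sample points with label $b$, and this box contains no other sample point.*

*Proof.* Consider the boxes centred at $x$ that have volume $k/(nf(x))$ and whose first $d-1$ side lengths are integer powers of $R$ in $[n^{-1/(2d)},n^{-1/(4d)}]$. There are $\ell^{d-1-o(1)}$ of them, and their diameters tend to zero uniformly. Any two meet in a set of probability at most $Ck/(nR)$. By Lemma 5.1, up to an error $o(1)$, their contents are independent Poisson processes.

Each box has $(1+o(1))k$ expected points, of which $(p+o(1))k$ have label $b$. Each orthant at $x$ receives a share $2^{-d}+o(1)$ of the latter. Call a box successful if it holds exactly $k$ points, all with label $b$, including points in two opposite orthants. By Stirling's formula this has probability $p^ke^{-o(k)}$. Since $\ell^{d-1-o(1)}p^ke^{-o(k)}\to\infty$, some box is successful w.h.p. □

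The next theorem passes from covering training points to covering test points. It uses the following result of Solyanik [1993]; see also Hagelstein and Parissis [2013, Theorem 1].

*For each $\varepsilon>0$ and all sufficiently small $\delta>0$, the following holds for every measurable $V\subset\mathbb R^d$. The union of all open boxes $B$ with $|B\cap V|>(1-\delta)|B|$ has volume at most $(1+\varepsilon)|V|$.*

**Theorem 5.4.** *Let $f$ be bounded, let $k_n\to\infty$ with $k_n\le n$, and assume $k_n\ge c\log\ell$ if $d\ge2$.*

*(i) For some $\rho\in(0,1)$, only $o_P(n)$ sample points lie in a box that has at least $k_n$ sample points and volume below $\rho k_n/n$.*

*Now fix any $\rho\in(0,1)$, and let $U$ be a data-dependent finite union of boxes, each of volume at least $\rho k_n/n$.*

*(ii) For every $\alpha>0$ there is $\beta>0$ with $\mathbb P(\mu_n(U)\ge\alpha,\ |U|\le\beta)\to0$.*

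*(iii) If $k_n/\log\ell\to\infty$, then $\mu(U\cap E)\ge\mu_n(U\cap E)-o_P(1)$ for every fixed measurable $E$.*

*Proof.* (i) Round side lengths up to powers of two. This shows that every box containing $X_i$ with volume below $\rho k_n/n$ lies in one of $C\ell^{d-1}$ boxes centred at $X_i$, each of volume at most $C\rho k_n/n$. The probability that one of these holds $k_n-1$ other points is at most $C\ell^{d-1}(C\rho)^{k_n-1}$. This tends to zero for small $\rho$. Now apply Markov's inequality.

For (ii) and (iii), we enclose $U$ in a set $H$ taken from a small deterministic family. Put $v=\rho k_n/n$ and fix $\varepsilon>0$. Let $\delta$ be small, and let $w$ be the largest power of two not exceeding $(\delta/2)^dv$.

Cover each box of $U$ by closed dyadic boxes of volume $w$ that meet it and whose sides are at most $\delta$ times its sides. The union $U'$ of all these dyadic boxes satisfies $|U'|\le(1+2\delta)^d|U|$. Indeed, dilating intervals about their centres by $1+2\delta$ multiplies the length of their union by at most $1+2\delta$. By Fubini's theorem, this can be applied one coordinate at a time.

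Scan these dyadic boxes, and select one if at least a fraction $\delta$ of it lies outside those already selected. Let $V$ be the union of the selected boxes. Let $H$ be the union of all dyadic boxes of volume $w$ that have more than a fraction $1-\delta$ in $V$. Then $U\subseteq U'\subseteq H$. By Solyanik's theorem, $|H|\le(1+\varepsilon)|U|$ if $\delta$ is small enough.

If $|U|\le u$, at most $Cu/v$ boxes are selected, out of at most $C\ell^{d-1}/v$ possibilities. So the logarithm of the number of possible sets $H$ is at most
$$C\,\frac{un}{k_n}\log\frac{e\ell^{d-1}}{u}, \tag{9}$$
where $C$ does not depend on $u$.

(ii) Take $\varepsilon=1$ and $u=\beta$. For large $n$, (9) is at most $C\beta n$. For small $\beta$, every relevant $H$ has $\mu(H)\le\alpha/2$, so Hoeffding's inequality gives $\mathbb P(\mu_n(H)\ge\alpha)\le e^{-n\alpha^2/2}$. A union bound finishes the proof when $C\beta<\alpha^2/2$.

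(iii) Take $u=1$, so that (9) is $o(n)$. Hoeffding's inequality and a union bound give
$$\mu_n(U\cap E)\le\mu(H\cap E)+o_P(1)\le\mu(U\cap E)+\varepsilon\|f\|_\infty+o_P(1).$$
Since $\varepsilon$ is arbitrary, the claim follows. □

The last theorem finds a training point that protects a useful rule from pruning.

**Theorem 5.5.** *In the setting of Lemma 3.2, let $x$ be a Hölder point of a regular distribution with $p=\eta(x)\in(1/2,1)$. Let $K\log(1/p)<d-1$. Then w.h.p. there is a positive sample point $Z$ with the following property. The maximum number of sample points in a pure box containing $Z$ is at least $K\log\ell$, and every box attaining this maximum contains $x$.*

*Proof.* Fix $\lambda\ge1$, and let $t$ be the largest integer with $\ell^{d-1}t^{2d-1}p^t\ge\lambda$. Then
$$\lambda\le\ell^{d-1}t^{2d-1}p^t\le\lambda/p,\qquad t\sim\frac{(d-1)\log\ell}{\log(1/p)}. \tag{10}$$
In particular $t\ge K\log\ell$ for large $n$. The constants $c,C$ below do not depend on $\lambda$.

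Put $N=nf(x)$, and call $N|B|$ the *mass* of a set $B$. By the Hölder condition, $f_b=f_b(x)(1+o(1/t))$ within distance $O(1/\ell)$ of $x$. So products of $O(t)$ density values can be evaluated at $x$, at the cost of a factor $1+o(1)$.

**Part 1: A sharper count of patterns.**

Let $\|z-x\|_\infty\le1/\ell$, let $1\le k\le4t$, and let $r_1,\dots,r_d\le1/\ell$. We claim that the expected number of $z$-patterns of size $k$ whose boxes have sides at most $r_1,\dots,r_d$ is at most
$$Ck^{2d-1}\big(1+\log^+(Nr_1\cdots r_d)\big)^{d-1}. \tag{11}$$

The set of $u\in\mathbb R^k$ for which $\{0,u_1,\dots,u_k\}$ has diameter at most $h$ has volume $(k+1)h^k$. Integrate over the $k$ points, using this fact in each coordinate. The expectation is at most
$$C\,\frac{(k(k+1))^d}{k!}\int_{h_j\le r_j}(Nh_1\cdots h_d)^k\,e^{-N'h_1\cdots h_d}\prod_j\frac{dh_j}{h_j},$$
where $N'=N(1-o(1/t))$. The substitution $s=N'h_1\cdots h_d$ bounds this by
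$$C\,\frac{k^{2d}}{k!}\int_0^\infty s^{k-1}e^{-s}\Big(\log^+\frac{Nr_1\cdots r_d}{s}\Big)^{d-1}ds,$$
which gives (11).

**Part 2: Walled boxes.**

A *window* assigns to each of the first $d-1$ coordinates an interval
$$[R^{-2i-1},R^{-2i}]\subseteq[n^{-1/(2d)},n^{-1/(4d)}],\qquad i\in\mathbb N.$$
The number of windows is of order $(\ell/\log R)^{d-1}$. A box belongs to a window if its first $d-1$ side lengths lie in the assigned intervals and its mass lies in $[t/2,2t]$. For large $n$, all its sides are then at most $n^{-1/(4d)}$.

An open box $M$ belonging to a window is *walled* if:

- $x$ lies in the middle third of $M$ in every coordinate;
- $M$ contains exactly $t$ sample points, all positive, which we call its *inner points*;
- each of its $2d$ faces carries a negative sample point that lies in the middle third of that face in every coordinate along it.

We compute the expected number of walled boxes in a window by integrating over the $2d$ wall points. Their normal coordinates determine $M$; call its side lengths $h_1,\dots,h_d$. Their other coordinates contribute a constant times $|M|^{2d-2}$. The position of $M$ contributes $3^{-d}|M|$, and $\prod dh_j=|M|\prod dh_j/h_j$. With $s=N|M|$, the contents are as required with probability $(1+o(1))e^{-s}(ps)^t/t!$. So the expectation is of order
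$$(\log R)^{d-1}\,p^t\int_{t/2}^{2t}\frac{s^{t+2d-1}e^{-s}}{t!}\,ds\ \asymp\ (\log R)^{d-1}t^{2d-1}p^t.$$
By (10), the expected total number of walled boxes lies between $c\lambda$ and $C\lambda$.

**Part 3: Conditioning on a walled box.**

Condition on specified indices forming the walls and inner points of a walled box $M$, and on the positions of the walls. Call this law $\mathbb P_M$. Under it, the inner points $Z_1,\dots,Z_t$ are i.i.d. with density proportional to $f_1$ on $M$. The remaining *outer* points are independent of them, and are i.i.d. conditioned to avoid $M$. All estimates below are uniform in $M$.

A *rival* at $z\in M$ is a closed box that contains $z$, is not contained in $M$, and holds at least $t$ sample points, all positive. Fix an integer $I$. We study rivals at the points $z\in\{x,Z_1,\dots,Z_I\}$.

In each coordinate, $M$ has two outer thirds. W.h.p. each of these $2d$ slabs holds at least $t/4$ inner points, and any two inner points differ by at least $2h_j/\sqrt R$ in every coordinate $j$. Condition on inner points with these properties. Their bounding box then contains $x$.

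W.h.p. no rival at $z$ has mass above $\ell$. To see this, note that such a rival contains one of $O(\ell^{d-1})$ fixed boxes with vertex $z$, dyadic side lengths and mass of order $\ell$. By Lemma 3.2, and since $t=o(\ell)$, each of these has at least $c\ell$ expected negative outer points. It has none with probability at most $e^{-c\ell}$.

Every box containing $z$ with mass at most $\ell$ lies in
$$H(z)=\Big\{y\in[0,1]^d:\ N\prod_j|y^{(j)}-z^{(j)}|\le\ell\Big\}.$$
In any fixed dimension $d'$, direct integration gives
$$\Big|\Big\{y\in[0,1]^{d'}:\prod_j|y^{(j)}-z^{(j)}|\le u\Big\}\Big|\le Cu\big(1+\log^+(1/u)\big)^{d'-1}. \tag{12}$$
So the union $W$ of our $I+1$ sets $H(z)$ has mass $O(\ell^d)$.

Let $\omega$ be a fresh, unconditioned sample of size $n$. By Lemma 5.1, the restrictions of $\omega$ and of the outer points to $W\setminus M$ are within $o(1)$ of Poisson processes. The two mean measures differ by a factor $1+O(t/n)$. We may therefore couple them so that w.h.p. they agree on $W\setminus M$.

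**Part 4: There are no rivals of similar shape.**

Call a rival *near* if it has mass at most $\ell$ and its $j$th side is at most $R^dh_j$ for every $j$. We show that w.h.p. there is no near rival at any of our points $z$.

A rival reaches the hyperplane of some face of $M$, but it avoids the wall point on that face. So in some other coordinate it lies entirely on one side of that wall point. It therefore misses an outer third of $M$, and holds at most $3t/4$ inner points.

Hence a near rival holds at least $t/4$ points of $\omega\setminus M$, all positive. Shrink it towards $z$ until exactly $\lceil t/4\rceil$ of them remain. W.h.p. $\omega$ has at most $3t$ points in $M$. We obtain a $z$-pattern of $\omega$ with size at most $4t$ and sides at most $R^dh_j$, whose $\lceil t/4\rceil$ points outside $M$ are all positive.

Apply (11), noting that $\log R=O(t)$ and that the labels are independent given the positions. The expected number of such patterns is at most
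$$Ct^{3d-1}(p+o(1))^{t/4}\to0.$$

**Part 5: Some inner point has no rival.**

Consider a rival at $Z_i$ that has mass at most $\ell$ and is not near. For some $j$, its $j$th side is at most $h_j/R$, since otherwise its mass would exceed $Rt/2$. So it lies in
$$T_i=\{y\in H(Z_i):\ |y^{(j)}-Z_i^{(j)}|\le h_j/R\text{ for some }j\}.$$
The set $T_i$ contains no other inner point. The set $T_i\cap M$ has mass $O(t/R)$, so w.h.p. it contains no point of $\omega$. Such a rival thus implies the event $F_i$ that some box $B$ with $Z_i\in B\subseteq T_i$ holds at least $t-1$ points of $\omega$, all positive.

The events $F_1,\dots,F_I$ are asymptotically independent. Indeed, let $y\in T_i\cap T_{i'}$ with $i\ne i'$. For some $j$, the coordinate $y^{(j)}$ is within $h_j/R$ of $Z_i^{(j)}$, and hence at least $h_j/\sqrt R$ from $Z_{i'}^{(j)}$. Since $y\in H(Z_{i'})$, the product of its other coordinate distances to $Z_{i'}$ is at most $\ell\sqrt R/(Nh_j)$. By (12), $T_i\cap T_{i'}$ has mass at most $C\ell^{d-1}/\sqrt R\to0$. So Lemma 5.1 applies.

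If $F_i$ occurs, then $\omega$ has an all-positive $Z_i$-pattern of size $t-1$. By Theorem 5.2, such a pattern with a side above $1/\ell$ exists with probability at most
$$\ell^{d-2}\log(2\ell)\,\theta^{(1-o(1))t}.$$
This tends to zero, by (10) and $\theta^{d-1}<p^{d-2}$.

Let $\nu$ be the number of $Z_i$-patterns of size $t-1$ with all sides at most $1/\ell$. By (11), $\mathbb E\nu\le Ct^{2d-1}\ell^{d-1}$. Given the positions, each of them is all positive with probability at most $\pi=2p^{t-1}$. Decreasing events of independent labels are positively correlated [Harris, 1960]. By this, Jensen's inequality and (10), the probability that none of them is all positive is at least
$$\mathbb E(1-\pi)^\nu\ge(1-\pi)^{\mathbb E\nu}\ge e^{-C\lambda}.$$

Call $M$ *good* if the bounding box of its inner points contains $x$ and some inner point has no rival. Parts 3 to 5 give
$$\mathbb P_M(M\text{ is not good})\le(1-e^{-C\lambda})^I+o(1).$$
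Here $I$ is arbitrary, and the expected number of walled boxes is at most $C\lambda$. So w.h.p. every walled box is good.

**Part 6: A walled box exists.**

Let $\nu_w$ be the number of walled boxes in window $w$, and suppose $M'\ne M$ are two of them. Then $M'\not\subseteq M$, since otherwise a wall point of $M'$ would lie in $M$. The sides of $M'$ are at most $R^d$ times those of $M$. So a slightly smaller closed copy of $M'$ is a near rival at $x$. By Part 4,
$$\mathbb P(\nu_w=1)=(1-o(1))\,\mathbb E\nu_w.$$

The variable $\nu_w$ depends only on the sample in $W_w$, the union of the closed boxes of window $w$ that contain $x$. By dyadic rounding, the sets $W_w$ are covered by $O(\ell^{d-1})$ boxes in total, each centred at $x$ and of mass $O(t)$. Two such boxes from different windows have some pair of sides in ratio at least $cR$, so they meet in mass $O(t/R)$. Lemma 5.1 and Part 2 now give
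$$\mathbb P(\text{there is no walled box})\le e^{-c\lambda}+o(1).$$

Finally, let $Z$ be an inner point without a rival in a good walled box $M$. The box $M$ is pure and holds $t$ points. Take any pure box that contains $Z$ and has at least $t$ sample points. The bounding box of these points is not a rival, so it lies in $M$. The points are therefore exactly the inner points, and the box contains $x$.

The conclusion of the theorem thus holds with probability at least $1-e^{-c\lambda}-o(1)$. Let $\lambda\to\infty$. □

## 6 Related work

The closest work is [Anonymous], which raised the consistency question for associative decision lists. It relies on the partition theorem of Lugosi and Nobel [1996], which needs shrinking cells and a family of partitions of subexponential complexity. That approach cannot cover a list that fits arbitrary labels.

CBA is due to Liu et al. [1998], who ran it on discretized attributes. Rules over intervals go back to Srikant and Agrawal [1996]. Orderings of mined rules have been compared empirically, for example by Jalali-Heravi and Zaïane [2010]. Kearns and Schapire [1994] learn probabilistic decision lists greedily, assuming that $\eta$ is itself a suitably ordered list. We know of no earlier characterization of the consistency of CBA.

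The factor $(\log n)^{d-1}$ is familiar from layered nearest neighbours [Lin and Jeon, 2006; Biau and Devroye, 2010]. The size of the largest pure box is an analogue of the longest-run law of Erdős and Rényi [1970]. The selection step in Theorem 5.4 follows Córdoba and Fefferman [1975].

Consistent interpolating estimators are known [Devroye et al., 1998; Belkin et al., 2018; Arnould et al., 2023]. They reduce noise by averaging labels. CBA predicts with a single pure rule, and the ordering is what removes the noise. Table 1 compares the procedures built from boxes.

| Procedure | Sets used | Prediction | Source of consistency |
|---|---|---|---|
| Finite connected unions [Anonymous] | Shrinking unions of cells | First match | Underlying histogram |
| Layered nearest neighbours [Biau and Devroye, 2010] | Empty boxes | Average | Many neighbours |
| Median forests [Arnould et al., 2023] | One-point leaves | Average | Many trees |
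| CBA (this paper) | All frequent boxes | First match | Order of the rules |

Table 1: Some procedures built from boxes.

## 7 Conclusion

We characterized the dimensions and support thresholds for which CBA is consistent on all regular distributions, and the ranges of noise that it tolerates at small support. The results concern convergence in probability. The supports being compared differ only on the scale $\log\log n$, so the positive results should not be read as finite-sample guarantees. Rates and almost sure convergence remain open.

## References

Anonymous. Consistency of associative classification based on decision lists. Manuscript.

L. Arnould, C. Boyer, and E. Scornet. Is interpolation benign for random forest regression? In *AISTATS*, 2023.

M. Belkin, D. Hsu, and P. Mitra. Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate. In *NeurIPS*, 2018.

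G. Biau and L. Devroye. On the layered nearest neighbour estimate, the bagged nearest neighbour estimate and the random forest method in regression and classification. *J. Multivariate Anal.*, 101:2499–2518, 2010.

A. Córdoba and R. Fefferman. A geometric proof of the strong maximal theorem. *Ann. of Math.*, 102:95–100, 1975.

L. Devroye, L. Györfi, and A. Krzyżak. The Hilbert kernel regression estimate. *J. Multivariate Anal.*, 65:209–227, 1998.

P. Erdős and A. Rényi. On a new law of large numbers. *J. Analyse Math.*, 23:103–111, 1970.

P. Hagelstein and I. Parissis. Solyanik estimates in harmonic analysis. arXiv:1310.3771, 2013.

T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56:13–20, 1960.

M. Jalali-Heravi and O. R. Zaïane. A study on interestingness measures for associative classifiers. In *ACM SAC*, 2010.

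B. Jessen, J. Marcinkiewicz, and A. Zygmund. Note on the differentiability of multiple integrals. *Fund. Math.*, 25:217–234, 1935.

M. Kearns and R. Schapire. Efficient distribution-free learning of probabilistic concepts. *J. Comput. System Sci.*, 48:464–497, 1994.

L. Le Cam. An approximation theorem for the Poisson binomial distribution. *Pacific J. Math.*, 10:1181–1197, 1960.

Y. Lin and Y. Jeon. Random forests and adaptive nearest neighbors. *J. Amer. Statist. Assoc.*, 101:578–590, 2006.

B. Liu, W. Hsu, and Y. Ma. Integrating classification and association rule mining. In *KDD*, pages 80–86, 1998.

G. Lugosi and A. Nobel. Consistency of data-driven histogram methods for density estimation and classification. *Ann. Statist.*, 24:687–706, 1996.

A. A. Solyanik. On halo functions for differentiation bases. *Mat. Zametki*, 54(6):82–89, 1993.

R. Srikant and R. Agrawal. Mining quantitative association rules in large relational tables. In *SIGMOD*, 1996.
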